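# Statistical and Computational Limits of Robust Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample size needed for robust mean estimation is governed by the effective rank of the data rather than its dimension. We determine how much of this survives in stochastic convex optimization, when an adversary inspects $n$ sampled gradient fields on $\mathbb R^d$ and replaces an $\varepsilon$-fraction of them. Gradients have bounded directional second moments and effective rank $r$, and only the population risk is convex. The best known excess risk is $\tilde O(\sqrt\varepsilon+\sqrt{d/n})$. For $n$ above a dimension-free threshold, we show that the minimax risk is of order $\sqrt\varepsilon+\min\{\varepsilon^{1/4},(\varepsilon^2d/n)^{1/6},\sqrt{\varepsilon r}\}$. With any budget between $n$ and $e^{\varepsilon r}$ gradient queries, the optimal risk is instead of order $\sqrt\varepsilon+\min\{1,(\varepsilon d/n)^{1/4}\}$, and a one-pass method attains it. This yields an exponential oracle lower bound for reaching statistically optimal accuracy, with no complexity-theoretic assumption.

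## 1 Introduction

Stochastic convex optimization seeks to minimize a convex population risk
$$F(w)=\mathbb E[f(w)],\qquad w\in\mathcal W\subset\mathbb R^d,$$
using the gradients of $n$ independent copies of a random loss $f$. Under *strong contamination*, an adversary sees the sample and replaces $\varepsilon n$ of the losses before the learner receives them. This is a standard model for data poisoning [8, 11]. The usual defense runs a gradient method and aggregates the sample gradients with a robust mean estimator [8, 11, 17].

Neither ingredient of this defense depends on the dimension. Suppose that gradients have second moment at most $1$ in every direction and expected squared norm at most $r$. On clean data, stochastic gradient descent (SGD) has excess risk $O(\sqrt{r/n})$. On contaminated data, the mean gradient at a fixed point can be estimated within $O(\sqrt\varepsilon+\sqrt{r/n})$ [14], and efficient estimators do as well [9]. The two guarantees do not compose, however. The outliers depend on the entire sample, so they can steer the iterate to points where the *clean* gradients are misleading.

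### 1.1 Statistical and Computational Aspects of Robust Optimization

General guarantees under strong contamination were first given in [8]. The strongest ones we know are due to Gao, Lowy, Zhou, and Wright [11], who pose the determination of optimal rates as a basic open problem. Assuming convexity of $F$ alone, they obtain excess risk $\tilde O(\sqrt\varepsilon+\sqrt{d/n})$ in polynomial time through a union bound over a net of $\mathcal W$. They also show that this is optimal when $r$ may be as large as $d$. This leaves open the case $r\ll d$, which includes models with more parameters than samples. Can $d$ be replaced by $r$, as for mean estimation? If not, what is the optimal rate, and can gradient methods attain it?

Concerning the power of the adversary, sample-adaptive and oblivious contamination are equivalent after enlarging the sample by a factor polynomial in its size and in the description length of a data point [2, 3]. Separations are known for mean testing [5] and distribution learning [13]. These results do not identify rates for optimization, where a data point is a function. For robust distributed gradient methods, [4] gives tight stability bounds, which concern particular algorithms.

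On the computational side, evidence for gaps in robust statistics typically comes from statistical query lower bounds or from conjecturally hard problems; see, e.g., [12]. We are not aware of a gap for robust convex optimization in the classical oracle model [15].

### 1.2 Contributions

We answer these questions for all $n\gtrsim r\log(2r)/\varepsilon^2$ by (i) finding the optimal risk under a query budget; (ii) finding the minimax risk without a budget; and (iii) separating the two. The table gives the resulting sample sizes for excess risk $\alpha\in[C\sqrt\varepsilon,c]$ when $r\geq 1/\varepsilon$, apart from the threshold just stated.

| Algorithms | Sample size |
|---|---|
| Net-based gradient descent [11] | $\tilde O(d/\alpha^2)$ |
| Between $n$ and $e^{\varepsilon r}$ queries (Theorem 1) | $\Theta(\varepsilon d/\alpha^4)$ |
| Unrestricted, $\alpha\le c\varepsilon^{1/4}$ (Theorem 2) | $\Theta(\varepsilon^2d/\alpha^6)$ |
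| Unrestricted, $\alpha\ge C\varepsilon^{1/4}$ (Theorem 2) | independent of $d$ |

Our efficient method adds Gaussian noise to each step, which limits the information that outliers can pass to the iterate. The minimax estimator first selects a subsample on which the *trajectory* of this method is resilient to deletions. In the query lower bound, the adversary spreads a message about the sample across many inserted gradients. Every point that the learner can find with a substantially reduced objective carries the message, and at such points the clean samples are misleading.

## 2 Background and Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbb B^d$ for the unit ball, and $\Pi$ for projection onto $\mathcal W$. Set $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$, and $a_+=a\vee0$. The constants $c,C$ and those hidden by $\lesssim$ and $\asymp$ are universal.

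**Instances.** The domain $\mathcal W\subset\mathbb B^d$ is compact, convex, and known. An instance consists of a convex $F:\mathcal W\to\mathbb R$ and a jointly measurable random field $G:\mathcal W\to\mathbb R^d$. For each $w\in\mathcal W$, the mean $\bar g(w)=\mathbb E[G(w)]$ is a subgradient of $F$ at $w$, and
$$\mathbb E[G(w)G(w)^\top]\preceq I,\qquad \mathbb E\|G(w)\|^2\le r.\tag{1}$$
The main example is $G=\nabla f$, where $f$ need not be convex. The first condition is the noncentral moment assumption of [11]. It implies the second with $r=d$. Other diameters and moment bounds follow by rescaling.

**Contamination and risk.** The clean sample $\mathbf G=(G_1,\dots,G_n)$ consists of i.i.d. copies of $G$. A possibly randomized adversary, who knows the instance and $\mathbf G$, changes at most $\varepsilon n$ entries to produce $\tilde{\mathbf G}$. The learner's random bits are independent of $(\mathbf G,\tilde{\mathbf G})$. A query $(i,w)\in[n]\times\mathcal W$ returns $\tilde G_i(w)$.

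Let $R_Q$ be the infimum of all $\alpha$ such that, for every $\mathcal W$, some algorithm making at most $Q$ queries returns $\hat w\in\mathcal W$ with
$$\mathbb P\big(F(\hat w)-\min\nolimits_{\mathcal W}F>\alpha\big)\le1/4$$
for every instance and adversary. Define $R_\infty$ in the same way for algorithms that receive the fields in full. Throughout, we assume
$$0<\varepsilon\le1/8,\qquad 1\le r\le d,\qquad n\ge C_0\,r\log(2r)/\varepsilon^2,\tag{2}$$
where $C_0$ is a sufficiently large universal constant.

## 3 Optimal Rates under a Query Budget

**Theorem 1 (Query-limited risk).** *Under (2),*
$$\sqrt\varepsilon+\min\Big\{1,\Big(\frac{\varepsilon d}{n}\Big)^{1/4},\sqrt{\frac{\varepsilon r}{\log Q}}\Big\}\lesssim R_Q\lesssim\sqrt\varepsilon+\min\Big\{1,\Big(\frac{\varepsilon d}{n}\Big)^{1/4},\sqrt{\varepsilon r}\Big\},$$
*where the upper bound holds for $Q\ge n$ and the lower bound for $Q\ge2$. The lower bound holds even if $\mathcal W=\mathbb B^d$, every field is the gradient of a $C^\infty$ loss, $F$ is $O(1)$-smooth, and queries return the value and all derivatives of the loss.*

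The bounds match up to constants when $\log Q\le\varepsilon r$, and up to a factor $\sqrt{\log Q}$ in general. They are proven in Appendices B.3 and B.6.

The algorithm needs a mean estimator that is insensitive to outliers on *every* input, since it may be evaluated at points where the clean data are atypical. We use a form of spectral reweighting (cf. [9, 20]). For $x=(x_1,\dots,x_B)\in(\mathbb R^d)^B$, let $q(x)$ be the point nearest to $\mathbf 1$ in the compact convex set
$$\mathcal C(x)=\Big\{q\in[0,1]^B:\frac1B\sum_iq_i^2x_ix_i^\top\preceq2I\Big\},$$
and put $\mathsf M(x)=\frac1B\sum_iq_i(x)^2x_i$.

**Lemma 1 (Sensitivity and accuracy).**

1. *For all $x$, $\|\mathsf M(x)\|\le\sqrt2$. If $x$ and $x'$ differ in $k$ entries, then $\|\mathsf M(x)-\mathsf M(x')\|^2\le32k/B$.*
2. *Let $X_1,\dots,X_B$ be i.i.d. with $\mathbb E[X_1X_1^\top]\preceq I$ and $\mathbb E\|X_1\|^2\le r$. If $B\ge Cr\log(2r)/\varepsilon$, then $\mathbb E\exp(cB\|\mathsf M(X)-\mathbb EX_1\|^2)\le e^{2\varepsilon B}$.*

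> **Algorithm 1** (Noisy robust gradient descent)
>
> **Input:** fields $\mathbf g=(g_1,\dots,g_n)$ and $\alpha\in[\sqrt\varepsilon,1]$.
>
> Set $T=\lceil1/\varepsilon\rceil$, $B=\lfloor n/T\rfloor$, and $\eta=1/(\alpha T)$. Fix $W_1\in\mathcal W$ and disjoint batches $I_1,\dots,I_T\subset[n]$ of size $B$. Independently draw fair bits $\chi_i\in\{0,1\}$ and $\xi_t\sim\mathcal N(0,I/(dT))$.
>
> For $t=1,\dots,T$, set
> $$\hat g_t=2\,\mathsf M\big((\chi_ig_i(W_t))_{i\in I_t}\big),\qquad W_{t+1}=\Pi(W_t-\eta\hat g_t+\xi_t).$$
>
> **Return** $\hat w=\frac{2}{T(T+1)}\sum_{t=1}^TtW_t$.

Write $\delta=\sqrt\varepsilon/\alpha\le1$. Let $\mathcal E(\mathbf g)=\frac1T\sum_t\|\hat g_t-\bar g(W_t)\|^2$ be the gradient error of the run on $\mathbf g$. For $A\subset[n]$, let $\mathbf g_A$ be $\mathbf g$ with the entries outside $A$ replaced by zero. The next lemma shows that replacements incur a dimension-dependent error, whereas deletions do not.

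**Lemma 2 (Gradient error along the trajectory).**

1. *If $\mathbf G'$ differs from $\mathbf G$ in at most $2\varepsilon n$ entries and $(\mathbf G,\mathbf G')$ is independent of $(\chi,\xi)$, then $\mathbb E[\mathcal E(\mathbf G')]\lesssim1\wedge(\varepsilon+\delta^2d/n)$.*
2. *$\mathbb E\big[\max_{|A|\ge(1-2\varepsilon)n}\mathbb E[\mathcal E(\mathbf G_A)\mid\mathbf G]\big]\lesssim\varepsilon$.*

The proof, in Appendix B.2, is a change of measure in the style of information-theoretic generalization bounds [16, 18]. The bits $\chi_i$ serve only to avoid a logarithm in part 2.

**Remark 1 (Running time).** Each step solves a convex program and projects onto $\mathcal W$. Computing $\mathsf M$ to accuracy $\sqrt\varepsilon$ affects only the constants in Lemma 2. Hence Algorithm 1 runs in polynomial time, given a projection oracle.

**Remark 2 (Comparison to [11]).** We have $(\varepsilon d/n)^{1/4}<\sqrt{d/n}$ whenever $n<d/\varepsilon$, so Theorem 1 improves on [11] throughout this range, subject to (2). It also shows that $d$ cannot be replaced by $r$. This is due to adaptivity. If the pairs $(G_i,\tilde G_i)$ are independent across $i$, then $W_t$ is independent of batch $t$, and Lemma 1 with (4) below gives excess risk $O(\sqrt\varepsilon)$ in every dimension.

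## 4 Minimax Rates and a Statistical–Computational Gap

Without a query budget, a polynomially smaller risk is attainable.

**Theorem 2 (Minimax risk).** *Under (2),*
$$R_\infty\asymp\sqrt\varepsilon+\min\Big\{\varepsilon^{1/4},\Big(\frac{\varepsilon^2d}{n}\Big)^{1/6},\sqrt{\varepsilon r}\Big\}.$$

The estimator applies the principle of resilience [20, 24] to the output of an algorithm. Fix $\alpha$, couple all runs of Algorithm 1 through the same $(\chi,\xi)$, and define the pseudometric
$$\mathsf D(\mathbf g,\mathbf g')=\Big(\mathbb E_{\chi,\xi}\max_{t\le T}\|W_t(\mathbf g)-W_t(\mathbf g')\|^2\Big)^{1/2}.$$
Among sets $A\subset[n]$ with $|A|\ge(1-\varepsilon)n$, let $\hat A$ minimize
$$\mathrm{res}(A)=\max\big\{\mathsf D(\tilde{\mathbf G}_A,\tilde{\mathbf G}_{A'}):A'\subset A,\ |A\setminus A'|\le\varepsilon n\big\}.$$
The estimator runs Algorithm 1 on $\tilde{\mathbf G}_{\hat A}$.

In Appendix B.4 we show that this run stays within $O(\delta)$ of the run with exact gradients. Gradient errors are then multiplied by $\delta$ instead of the diameter of $\mathcal W$, which accounts for the improvement over Theorem 1. The lower bound is proven in Appendix B.7. Combining the theorems gives the separation.

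**Corollary 1 (Exponential query barrier).** *Assume (2) and $n\le\varepsilon d$. Then $R_\infty\lesssim\varepsilon^{1/4}$, whereas $R_Q\gtrsim1$ for all $2\le Q\le e^{\varepsilon r}$.*

For example, take $\varepsilon$ to be a small constant, $d$ large, $n=\lfloor\varepsilon d\rfloor$, and $r=c\varepsilon^3d/\log d$. Excess risk $O(\varepsilon^{1/4})$ is then achievable. Going below a universal constant, however, requires $\exp(\Omega(\varepsilon^4d/\log d))$ queries.

**Remark 3 (Losses and general fields).** The upper bounds hold for arbitrary fields, and the lower bound of Theorem 1 uses smooth losses on the ball. Thus Corollary 1 holds in the setting of [11]. The lower bound of Theorem 2 uses the generality of Section 2: its domain is a product of balls, and its unbiased gradient estimates are not gradients of individual losses.

## 5 Summary and Concluding Remarks

We characterized robust stochastic convex optimization with low effective rank from two sides.

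- **Statistical limits.** Excess risk $\alpha\le c(\varepsilon^{1/4}\wedge\sqrt{\varepsilon r})$ requires a sample size linear in $d$, of exact order $\varepsilon^2d/\alpha^6$ when $\alpha\geq C\sqrt\varepsilon$, subject to (2).
- **Computational limits.** Methods with subexponentially many queries need order $\varepsilon d/\alpha^4$ samples. One pass of noisy robust gradient descent attains this.

We have not determined the rates for sample sizes below the threshold in (2). The hard instances also use nonconvex sample losses or general fields, and we make no claim of a query barrier when every sample loss is convex.

## References

[1] R. Bassily, V. Feldman, C. Guzmán, K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. NeurIPS, 2020.

[2] G. Blanc, J. Lange, A. Malik, L.-Y. Tan. On the power of adaptivity in statistical adversaries. COLT, 2022.

[3] G. Blanc, G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548.

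[4] T. Boudou, B. Le Bars, N. Gupta, A. Bellet. Tight stability bounds for robust distributed learning: Byzantine failures hurt generalization more than data poisoning. ICML, 2026.

[5] C. Canonne, S. Hopkins, J. Li, A. Liu, S. Narayanan. The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. FOCS, 2023.

[6] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[7] D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.

[8] I. Diakonikolas, G. Kamath, D. Kane, J. Li, J. Steinhardt, A. Stewart. Sever: a robust meta-algorithm for stochastic optimization. ICML, 2019.

[9] I. Diakonikolas, D. Kane, A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. NeurIPS, 2020.

[10] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS, 2016.

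[11] C. Gao, A. Lowy, X. Zhou, S. Wright. Optimal rates for robust stochastic convex optimization. FORC, 2025. arXiv:2412.11003.

[12] S. Hopkins, J. Li. How hard is robust mean estimation? COLT, 2019.

[13] T. Lechner et al. On the learnability of distribution classes with adaptive adversaries. ICML, 2025.

[14] G. Lugosi, S. Mendelson. Robust multivariate mean estimation: the optimality of trimmed mean. *Ann. Statist.*, 2021.

[15] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[16] A. Pensia, V. Jog, P.-L. Loh. Generalization error bounds for noisy, iterative algorithms. ISIT, 2018.

[17] A. Prasad, A. Suggala, S. Balakrishnan, P. Ravikumar. Robust estimation via robust gradient estimation. *J. R. Stat. Soc. B*, 2020.

[18] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.

[19] E. Song, P. Cuff, H. V. Poor. The likelihood encoder for lossy compression. *IEEE Trans. Inf. Theory*, 2016.

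[20] J. Steinhardt, M. Charikar, G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. ITCS, 2018.

[21] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.

[22] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

[23] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[24] B. Zhu, J. Jiao, J. Steinhardt. Generalized resilience and robust statistics. *Ann. Statist.*, 2022.

## Appendix A: Concentration Inequalities

We use the following standard results.

**Fact 1** ([22, Theorem 7.2.1]). Let $Y$ be a sum of independent positive semidefinite matrices, each of norm at most $L$. If $\mathbb EY\preceq S$ and $\|S\|\ge L$, then
$$\mathbb P(\|Y\|\ge2\|S\|)\le2\frac{\operatorname{tr}S}{\|S\|}(e/4)^{\|S\|/L}.$$

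**Fact 2** (Convex distance [21]). Let $d_T(x,\mathcal A)=\inf_\nu\|(\nu\{y:y_i\ne x_i\})_i\|$, where $\nu$ ranges over probability measures on $\mathcal A$. If $X$ has independent entries, then $\mathbb P(X\in\mathcal A)\,\mathbb P(d_T(X,\mathcal A)\ge s)\le e^{-s^2/4}$.

**Fact 3** (Bousquet's inequality [6, Chapter 12]). Let $Z=\sup_h|\frac1B\sum_ih(X_i)-\mathbb Eh(X_1)|$ for i.i.d. $X_i$ and a separable class with $|h|\le b$ and $\operatorname{Var}h(X_1)\le1$. With probability at least $1-e^{-k}$, we have $Z\le2\mathbb EZ+\sqrt{2k/B}+3bk/B$.

**Fact 4** (Concentration on the sphere). Let the columns of $V$ be a uniformly random orthonormal $k$-frame in a subspace of dimension $d'$. For fixed $\|w\|\le1$, we have $\mathbb P(\|V^\top w\|>\sqrt{k/d'}+s)\le e^{-cd's^2}$.

## Appendix B: Proofs

### B.1 Proof of Lemma 1

**Part 1.** The norm bound follows from Cauchy–Schwarz and the definition of $\mathcal C(x)$.

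Let $J$ be the set of entries where $x$ and $x'$ differ. The elements of $\mathcal C(x)$ that vanish on $J$ are the same as those of $\mathcal C(x')$. Let $q^\circ$ be the one nearest to $\mathbf 1$, and let $q=q(x)$. Zeroing $q$ on $J$ preserves feasibility, so $\|\mathbf 1-q^\circ\|^2\le\|\mathbf 1-q\|^2+k$. Since $q$ is a projection onto a convex set containing $q^\circ$,
$$\|q-q^\circ\|^2\le\|\mathbf 1-q^\circ\|^2-\|\mathbf 1-q\|^2\le k.$$
For a unit vector $v$, it follows that
$$\Big|\frac1B\sum_i(q_i^2-q_i^{\circ2})\langle x_i,v\rangle\Big|\le\sqrt{\frac kB}\Big(\frac1B\sum_i(q_i+q_i^\circ)^2\langle x_i,v\rangle^2\Big)^{1/2}\le\sqrt{\frac{8k}B}.$$
The same holds for $x'$. As $\sum_iq_i^{\circ2}x_i=\sum_iq_i^{\circ2}x_i'$, the claim follows.

**Part 2.** Put $\kappa(x)=\|\mathbf 1-q(x)\|$ and $\mathcal A=\{x:\kappa(x)^2\le4\varepsilon B\}$. We first show that $\mathbb P(X\in\mathcal A)\ge1/2$.

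By Markov's inequality, with probability at least $3/4$ at most $4\varepsilon B$ entries have $\|X_i\|^2>r/\varepsilon$. Apply Fact 1 to $Y=\sum_iX_iX_i^\top\mathbb 1\{\|X_i\|^2\le r/\varepsilon\}$. For $S$, take $B\,\mathbb E[X_1X_1^\top]$ with its top eigenvalue raised to $B$. This gives
$$\mathbb P(\|Y\|\ge2B)\le2(r+1)(e/4)^{\varepsilon B/r}\le1/4.$$
When both good events occur, the indicator vector of the short entries lies in $\mathcal C(X)$, and hence $X\in\mathcal A$.

For any $x$ and any law $\nu$ on $\mathcal A$, the vector with entries $\int q_i(y)\mathbb 1\{y_i=x_i\}\,d\nu(y)$ lies in $\mathcal C(x)$ by convexity. Hence $\kappa(x)\le2\sqrt{\varepsilon B}+d_T(x,\mathcal A)$. Fix $k>0$ and set $s^2=\varepsilon+k/B$. By Fact 2, $\kappa(X)^2\le8s^2B$ with probability at least $1-2e^{-k}$.

We now compare with a truncated mean, as in [14]. Let $\phi$ clip to $[-1/s,1/s]$. For $q\in[0,1]$ and $z\in\mathbb R$, we have $|z-\phi(z)|\le sz^2$ and $1-q^2=(1-q)^2+2q(1-q)$. Therefore
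$$|q^2z-\phi(z)|\le2sq^2z^2+2(1-q)^2/s.$$
Apply this with $q=q_i(X)$ and $z=\langle X_i,v\rangle$, and average over $i$. Since clipping changes the expectation by at most $s$,
$$\|\mathsf M(X)-\mathbb EX_1\|\le5s+\frac{2\kappa(X)^2}{sB}+Z,$$
where $Z=\sup_{\|v\|=1}|\frac1B\sum_i\phi(\langle X_i,v\rangle)-\mathbb E\phi(\langle X_1,v\rangle)|$. Symmetrization and contraction give $\mathbb EZ\le4\sqrt{r/B}\lesssim s$. By Fact 3, $Z\lesssim s$ with probability at least $1-e^{-k}$. Thus
$$\mathbb P\big(B\|\mathsf M(X)-\mathbb EX_1\|^2>C(\varepsilon B+k)\big)\le3e^{-k}\quad\text{for all }k>0.$$
Integrating with $c=1/(2C)$ bounds the exponential moment by $4e^{\varepsilon B/2}\le e^{2\varepsilon B}$. ∎

### B.2 Proof of Lemma 2

Let $P$ be the law of $(\mathbf G,\chi,W)$ when the algorithm is run on the clean sample. On this space, define
$$g_t^\circ=2\mathsf M\big((\chi_iG_i(W_t))_{i\in I_t}\big),\qquad \mathcal E^\circ=\frac1T\sum_t\|g_t^\circ-\bar g(W_t)\|^2.$$
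Under $P$, the pairs $(\chi_i,G_i)_{i\in I_t}$ are independent of $W_1,\dots,W_t$ and of the earlier batches. Applying Lemma 1(2) successively gives $\mathbb E_P\exp(cBT\mathcal E^\circ/4)\le e^{2\varepsilon BT}$. Since $BT\ge n/2$, the Donsker–Varadhan inequality yields, for every law $P'$,
$$\mathbb E_{P'}[\mathcal E^\circ]\lesssim\varepsilon+\mathrm{KL}(P'\|P)/n.\tag{3}$$

**Part 1.** Let $P'$ be the law of $(\mathbf G,\chi,W)$ when $W$ is the run on $\mathbf G'$. By Lemma 1(1),
$$\sum_t\|\hat g_t-g_t^\circ\|^2\le256\,\varepsilon n/B\lesssim\varepsilon T.$$
Condition on $(\mathbf G,\mathbf G',\chi)$. At step $t$, the two transition kernels are projections of Gaussians with covariance $I/(dT)$ whose means differ by $\eta(\hat g_t-g_t^\circ)$. Convexity of relative entropy, the chain rule, and data processing give
$$\mathrm{KL}(P'\|P)\le\frac{\eta^2dT}2\,\mathbb E\sum_t\|\hat g_t-g_t^\circ\|^2\lesssim\frac{\varepsilon d}{\alpha^2}=\delta^2d.$$
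Combine (3) with $\mathcal E(\mathbf G')\le2\mathcal E^\circ+O(\varepsilon)$. The bound $O(1)$ follows from $\|\hat g_t\|\le\sqrt8$ and $\|\bar g\|\le1$.

**Part 2.** Let $A=A(\mathbf G)$ attain the maximum, and set $\chi_i'=\chi_i\mathbb 1\{i\in A\}$. The run on $\mathbf G_A$ with bits $\chi$ is the run on $\mathbf G$ with bits $\chi'$. Let $P'$ be the law of $(\mathbf G,\chi',W)$. It differs from $P$ only in the conditional law of the bits given $\mathbf G$, so $\mathrm{KL}(P'\|P)\le2\varepsilon n\log2$. Now apply (3). ∎

### B.3 Upper bound in Theorem 1

Normalize $\min F=0$. We have $\eta\le\alpha$ and $\mathbb E\|\xi_t\|^2=\eta\alpha$. Hence, for every $u\in\mathcal W$ determined before $\xi_t$ is drawn,
$$\mathbb E\|W_{t+1}-u\|^2\le\mathbb E\|W_t-u\|^2-2\eta\,\mathbb E\langle\hat g_t,W_t-u\rangle+9\eta\alpha.\tag{4}$$
Take $u$ to be a minimizer of $F$, sum over $t$, and use $F(W_t)\le\langle\bar g(W_t),W_t-u\rangle$. This gives
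$$\frac1T\sum_t\mathbb EF(W_t)\le7\alpha+2\sqrt{\mathbb E[\mathcal E]}.\tag{5}$$
By convexity, $F(\hat w)\le\frac2T\sum_tF(W_t)$. Lemma 2(1) therefore gives $\mathbb EF(\hat w)\lesssim\alpha+\alpha^{-1}\sqrt{\varepsilon d/n}$. If $\varepsilon d\le n$, choose $\alpha=\sqrt\varepsilon\vee(\varepsilon d/n)^{1/4}$ and apply Markov's inequality. Otherwise, use $F\le2$.

For the bound $\sqrt{\varepsilon r}$, run projected SGD on $m=\lfloor1/(8\varepsilon)\rfloor$ entries chosen uniformly without replacement. With probability at least $7/8$ none is corrupted, and the output equals that on the corresponding clean entries. The latter has expected excess risk $O(\sqrt{r/m})$. Markov's inequality at level $1/8$ completes the proof. ∎

### B.4 Upper bound in Theorem 2

The bound $\sqrt{\varepsilon r}$ was just proven. Again let $\min F=0$. Define the exact-gradient run by $U_1=W_1$ and $U_{t+1}=\Pi(U_t-\eta\bar g(U_t)+\xi_t)$. Define $\mathsf D(\mathbf g,U)$ by using $U_t$ in place of $W_t(\mathbf g')$.

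**Step 1: The clean sample is resilient.** Consider any run and let $\rho_t=\|W_t-U_t\|$. As in the stability analysis of [1], monotonicity of $\bar g$ gives
$$\rho_{t+1}^2\le\rho_t^2+2\eta\rho_t\|\hat g_t-\bar g(W_t)\|+15\eta^2.$$
Hence $\rho=\max_t\rho_t$ satisfies $\rho^2\le2\rho\,\eta T\sqrt{\mathcal E}+15\eta^2T$, and so $\rho^2\lesssim(\mathcal E+\varepsilon)/\alpha^2$. By Lemma 2(2), the random variable $\Gamma=\max_{|A|\ge(1-2\varepsilon)n}\mathsf D(\mathbf G_A,U)$ satisfies $\mathbb E\Gamma^2\lesssim\delta^2$.

**Step 2: The selected run is close to $U$.** Let $A_0$ be the set of uncorrupted indices. The triangle inequality gives $\mathrm{res}(\hat A)\le\mathrm{res}(A_0)\le2\Gamma$. The set $\hat A\cap A_0$ arises from $\hat A$ by at most $\varepsilon n$ deletions. It contains only clean entries and has size at least $(1-2\varepsilon)n$. Therefore
$$\mathsf D(\tilde{\mathbf G}_{\hat A},U)\le\mathrm{res}(\hat A)+\mathsf D(\mathbf G_{\hat A\cap A_0},U)\le3\Gamma.$$
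From now on, $W$ denotes the run on $\tilde{\mathbf G}_{\hat A}$. We have shown that $\mathbb E\max_t\|W_t-U_t\|^2\lesssim\delta^2$.

**Step 3: From closeness to excess risk.** We use the Moreau envelope as a potential, as in [7]. Set $\Lambda=\alpha/\delta^2$ and
$$\Phi_t=\min_{u\in\mathcal W}\Big\{F(u)+\frac\Lambda2\|W_t-u\|^2\Big\},$$
and let $P_t$ be the minimizer. Taking $u=U_t$ and applying (5) to $U$ with $\mathcal E=0$ gives $\frac1T\sum_t\mathbb E\Phi_t\lesssim\alpha$. Consequently,
$$\frac1T\sum_t\mathbb EF(P_t)\lesssim\alpha,\qquad\frac1T\sum_t\mathbb E\|W_t-P_t\|^2\lesssim\delta^2.\tag{6}$$
Inequality (4) with $u=P_t$ yields
$$\Lambda\eta\,\mathbb E\langle\hat g_t,W_t-P_t\rangle\le\mathbb E\Phi_t-\mathbb E\Phi_{t+1}+5\Lambda\eta\alpha.$$
Multiply by $t$ and sum. Since $\sum_tt(\Phi_t-\Phi_{t+1})\le\sum_t\Phi_t$ and $\Lambda\eta T=\delta^{-2}\ge1$, we get
$$\frac1{T^2}\sum_tt\,\mathbb E\langle\hat g_t,W_t-P_t\rangle\lesssim\alpha.\tag{7}$$
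By convexity,
$$F(W_t)\le F(P_t)+\langle\hat g_t,W_t-P_t\rangle+\|\hat g_t-\bar g(W_t)\|\,\|W_t-P_t\|.$$
Average this with the output weights, and use (6), (7), and Cauchy–Schwarz. Lemma 2(1) applies because $\tilde{\mathbf G}_{\hat A}$ is a function of $\tilde{\mathbf G}$ that differs from $\mathbf G$ in at most $2\varepsilon n$ entries. We obtain
$$\mathbb EF(\hat w)\lesssim\alpha+\delta\sqrt{\mathbb E[\mathcal E]}\lesssim\alpha+\min\Big\{\frac{\sqrt\varepsilon}\alpha,\frac\varepsilon{\alpha^2}\sqrt{\frac dn}\Big\}.$$
For $\alpha=\sqrt\varepsilon\vee(\varepsilon^{1/4}\wedge(\varepsilon^2d/n)^{1/6})$, the right side is $O(\alpha)$. Markov's inequality concludes the proof. ∎

### B.5 Preliminaries for the lower bounds

First, $R_\infty\gtrsim\sqrt\varepsilon$. On $\mathbb B^d$, let $f(w)=sw_1/\sqrt p$ with probability $p=\varepsilon/20$ and $f=0$ otherwise, where $s$ is a fixed unknown sign. With probability at least $19/20$, the adversary can erase every nonzero loss. On the all-zero input, for one of the two signs, the excess risk is at least $\sqrt p$ with probability at least $1/2$.

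In the remaining constructions, inserted points carry information about the rest of the sample, an idea also present in [2, 3, 13]. We let the adversary see the auxiliary variables that generate the sample. It could equally draw them from their conditional law given $\mathbf G$. It selects its message by the likelihood rule of [19].

**Lemma 3 (Selection).** *Let $P_0\ll P_1$ have density $L$, and let $X_1,\dots,X_N$ be i.i.d. from $P_1$, where $N\ge100\,\mathbb E_{P_1}L^2$. Choose $m_*$ with probability proportional to $L(X_m)$, or uniformly if all these values vanish. Then $(m_*,X)$ is within total variation $1/20$ of the following law: $m_*$ is uniform and, given $m_*$, the $X_m$ are independent, with $X_{m_*}\sim P_0$ and $X_m\sim P_1$ otherwise.*

*Proof.* Under the second law, $X$ has density $\bar L=\frac1N\sum_mL(X_m)$ with respect to $P_1^{\otimes N}$, and $m_*$ has the stated conditional law given $X$. The distance is thus $\frac12\mathbb E|\bar L-1|\le\frac12\sqrt{\mathbb EL^2/N}$. ∎

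### B.6 Lower bound in Theorem 1

**Step 1: Parameters.** Let $c_1\in(0,1]$ be a sufficiently small universal constant, and set
$$\ell=\lceil2048\log(40Q)\rceil,\qquad\Delta=\min\{1,(\varepsilon d/n)^{1/4},\sqrt{\varepsilon r/\ell}\},\qquad K=\lfloor c_1\ell\Delta^2/\varepsilon\rfloor.$$
We must show that $R_Q\gtrsim\Delta$. If $K<1024\ell$, then $\Delta\lesssim\sqrt\varepsilon$ and Appendix B.5 suffices. Otherwise, put
$$p=\frac\varepsilon{20\ell},\qquad\beta=\sqrt{pK},\qquad\tau=\sqrt{\ell/K}.$$
Then $K\le r$, $\tau\le1/32$, $\beta\le1/2$, $\beta\asymp\Delta$, and $\beta\tau=\sqrt{\ell p}$. Using $\varepsilon d\ge n\Delta^4$, $\Delta^2\ge\varepsilon$, and $n\varepsilon\ge r$, we also have
$$d\tau^2\ge\frac{\varepsilon d}{c_1\Delta^2}\ge\frac{n\Delta^2}{c_1}\ge\frac{(n\beta^2)\vee K}{c_1}.\tag{8}$$
By (8) and Fact 4, there is a universal $c_2>0$ with the following property. For a uniformly random $(\ell+1)$-frame $V$ in a subspace of dimension at least $d/2$, and any fixed $w\in\mathbb B^d$,
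$$\mathbb P(\|V^\top w\|>\tau/1200)\le e^{-2c_2d\tau^2}.\tag{9}$$
Set $N=\lceil e^{c_2d\tau^2}\rceil$. For small $c_1$, (8) gives $N\ge100e^{2n\beta^2}$ and $Qe^{-c_2d\tau^2}\le1/40$.

**Step 2: A Lipschitz decoder.** As is usual in oracle lower bounds [23], we randomize the frame. Draw uniformly random orthonormal vectors $u_1,\dots,u_{K-\ell},e$. In their orthogonal complement, draw independent uniform $(\ell+1)$-frames $V_1,\dots,V_N$.

Let $D_m(w)\in\mathbb R^{\ell+1}$ be the projection of $V_m^\top w$ onto the centered ball of radius
$$2\Big(\|V_m^\top w\|-\max_{m'\ne m}\|V_{m'}^\top w\|\Big)_+.$$
Each $D_m$ is $5$-Lipschitz, and at most one is nonzero at any point. If $\|V_m^\top w\|\geq 2\|V_{m'}^\top w\|$ for all $m'\neq m$, then $D_m(w)=V_m^\top w$. We will use that a sum of $L$-Lipschitz maps with disjoint nonzero sets is $2L$-Lipschitz, since at most two terms contribute to any difference.

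Define the following functions of $w$:
$$a_0=\frac1{\sqrt K}\sum_{j\le K-\ell}\langle u_j,w\rangle,\qquad a=a_0+\frac1{\sqrt K}\sum_m\sum_{j\le\ell}D_m(w)_j,$$
$$y=\langle e,w\rangle,\qquad y_m=D_m(w)_{\ell+1},\qquad y'=\sum_my_m.$$
Then $|a-a_0|\le\tau\|w\|$, and $a-a_0$ is $10\tau$-Lipschitz.

**Step 3: The instance.** Let $\psi(a,y)=20(a-\frac12-\frac y6)_+^2$. Each sample carries independent signs $\sigma_0,\dots,\sigma_N$, with $\mathbb E\sigma_0=0$ and $\mathbb E\sigma_m=\beta$ for $m\ge1$. Independently of the signs, its loss has one of three types.

- *Linear.* For each $j\le K-\ell$, with probability $p$, the loss is $-\langle u_j,w\rangle/\sqrt p$.
- *Corrective.* With probability $\ell p$, the loss is $\frac\beta{\ell p}[\psi(a_0,y)-\psi(a,y)]$.
- *Signed.* With probability $\pi=1-Kp\ge3/4$, the loss is
$$\frac1\pi\Big\{\beta\psi(a,y+y')+\sum_{m\ge1}\sigma_m[\psi(a,y)-\psi(a,y+y_m)]+\sigma_0[\psi(a,y')-\psi(a,y+y')]\Big\}.$$

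At most one $y_m$ is nonzero, so the signed type contributes $\beta\psi(a,y)$ to the mean. The population risk is therefore
$$F=\beta\,[-a_0+\psi(a_0,y)],$$
which is convex and $O(1)$-smooth.

On $2\mathbb B^d$, signed losses are $O(1)$-Lipschitz. Moreover,
$$\psi(a,y)-\psi(a_0,y)=(a-a_0)\int_0^1\partial_1\psi(a_0+s(a-a_0),y)\,ds$$
is $O(\tau)$-Lipschitz, so corrective losses are $O(1/\sqrt{\ell p})$-Lipschitz. The linear type contributes $\sum_ju_ju_j^\top$ to the second moment matrix of the gradient.

Finally, convolve all losses with a smooth symmetric probability density supported in a ball of sufficiently small radius $\zeta<\tau/3600$, and multiply them by a small universal constant. The losses become $C^\infty$ and satisfy (1), since $K\le r$. Convolution preserves linear losses, and preserves the convexity and smoothness of $F$. It changes $F$ by $O(\beta\zeta)$ on $\mathbb B^d$. We suppress both operations in the notation.

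**Step 4: The adversary.** Apply Lemma 3 to the $N$ columns $X_m\in\{\pm1\}^n$ that list $\sigma_m$ across the sample, with $P_0$ uniform. The lemma applies because $\mathbb EL^2=(1-\beta^2)^{-n}\le e^{2n\beta^2}$.

Name the columns of the selected frame $V_{m_*}$ as $u_{K-\ell+1},\dots,u_K,e'$. The adversary replaces every corrective loss by $-\langle u_j,w\rangle/\sqrt p$, where each $j$ is drawn independently and uniformly from the $\ell$ new indices. If this would exceed its budget, it does nothing. That has probability at most $1/20$.

Up to total variation $1/10$, we may thus work in an *ideal experiment*, in which all replacements are made and column $m_*$ consists of fair signs.

**Step 5: Simulating the oracle.** Let $a^\circ=K^{-1/2}\sum_{j\le K}\langle u_j,w\rangle$ and $y^\circ=\langle e',w\rangle$. Form a *surrogate sample* from the ideal corrupted sample by replacing each signed loss with
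$$\frac1\pi\Big\{\beta\psi(a^\circ,y+y^\circ)+\sigma_{m_*}[\psi(a^\circ,y)-\psi(a^\circ,y+y^\circ)]+\sigma_0[\psi(a^\circ,y^\circ)-\psi(a^\circ,y+y^\circ)]\Big\}.$$
The frame $(u_1,\dots,u_K,e,e')$ is uniform. Given this frame, the law of the surrogate sample is invariant under permuting the $u_j$ and under swapping $e$ and $e'$. We may therefore generate the experiment in the following order.

1. Draw the unordered sets $\{u_j\}$ and $\{e,e'\}$, and the surrogate sample. Run the algorithm on that sample.
2. Choose uniformly which $\ell$ of the $u_j$ belong to $V_{m_*}$, and which of the two other vectors is $e$.
3. Draw the frames $V_m$ for $m\ne m_*$.

Call a query point $w$ *good* if both of the following hold:

- (a) $\|V_m^\top w\|\le\tau/1200$ for all $m\ne m_*$;
- (b) either $a^\circ(w)<1/8$ or $\|V_{m_*}^\top w\|\ge\tau/400$.

By (9), condition (a) fails for some query with probability at most $Q(N-1)e^{-2c_2d\tau^2}\le1/40$.

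For (b), suppose that $a^\circ(w)\ge1/8$, and let $J=\{j:\langle u_j,w\rangle\ge1/(16\sqrt K)\}$. Then $\sqrt K/16\le\sum_{j\in J}\langle u_j,w\rangle\le\sqrt{|J|}$, so $|J|\ge K/256$. By the Chernoff bound for sampling without replacement, $V_{m_*}$ contains at least $\ell/512$ of these vectors, except with probability $e^{-\ell/2048}\le1/(40Q)$. In that case $\|V_{m_*}^\top w\|^2\ge2^{-17}\tau^2\ge(\tau/400)^2$. Hence all queries are good with probability at least $19/20$.

We claim that the actual and surrogate losses agree within distance $\tau/3600$ of a good query $w$.

- Suppose $\|V_{m_*}^\top w\|\ge\tau/400$. Throughout the neighborhood, the projection onto $V_{m_*}$ is at least twice as long as all the others. Hence $a=a^\circ$ and $y'=y_{m_*}=y^\circ$.
- Suppose $a^\circ(w)<1/8$. Throughout the neighborhood, $a$ and $a^\circ$ are below $1/4$, because $\tau\le1/32$. All second arguments of $\psi$ have absolute value at most $3/2$. Both signed losses therefore vanish.

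After convolution, the values and all derivatives at $w$ still agree. By induction over the queries, if all are good then the algorithm returns the same $\hat w$ on both samples.

**Step 6: Excess risk.** There is a point of $\mathbb B^d$ with $a_0=5/8$ and $y=3/4$, since $\frac{25}{64}(1-\tau^2)^{-1}+\frac9{16}<1$. Hence $\min F\le-5\beta/8$.

With probability at least $1/2$, the surrogate output satisfies $\langle e,\hat w\rangle\le\langle e',\hat w\rangle$. On this event there are two cases.

- If $y(\hat w)>3/5$, then $a_0(\hat w)^2\le1-2(3/5)^2$, so $F(\hat w)\ge-3\beta/5$.
- If $y(\hat w)\le3/5$, then $F(\hat w)/\beta\ge\min_s\{-s+20(s-\frac35)_+^2\}=-\frac35-\frac1{80}$.

In both cases the excess risk is at least $\beta/80-O(\beta\zeta)\gtrsim\Delta$. In the actual experiment this occurs with probability at least $\frac12-\frac1{20}-\frac1{10}>\frac14$. By averaging, the same holds for some fixed choice of the frames. ∎

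### B.7 Lower bound in Theorem 2

**Step 1: Parameters.** Let $\Delta=\min\{\varepsilon^{1/4},(\varepsilon^2d/n)^{1/6},\sqrt{\varepsilon r}\}$ and $K=\lfloor\Delta^2/\varepsilon\rfloor$. By Appendix B.5, we may assume $K\ge4$. Set
$$p=\frac\varepsilon{20},\quad b=\Big\lfloor\frac dK\Big\rfloor,\quad h=\frac1{\sqrt K},\quad\gamma=\frac14\wedge\sqrt{\frac b{400n}},\quad N=\lfloor e^{b/64}\rfloor.$$
We have $K\le r$, $Kp\le1$, and $d\ge n\varepsilon K^3$. By (2), $b\ge1000$, and so $N\ge100e^{3\gamma^2n}$.

As in [10], we use exponentially many weakly correlated directions. By Hoeffding's inequality and a union bound over random sign vectors, $\mathbb R^b$ contains $N$ unit vectors with pairwise inner products at most $1/4$. Place copies $v_{i,1},\dots,v_{i,N}$ in each of $K$ orthogonal coordinate blocks. Let $\mathcal W$ be the product of the balls of radius $h$ in these blocks.

Call $(i,m)$ *active* at $w$ if $x_{i,m}(w)=(\langle v_{i,m},w\rangle-0.8h)_+$ is positive. Each block has at most one active pair, because $\|v_{i,m}+v_{i,m'}\|<1.6$ for $m\neq m'$.

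**Step 2: The instance.** Draw $\theta\in[K]$ uniformly, and draw $m_i\in[N]$ uniformly and independently for $i\ne\theta$. Call the pairs $(i,m_i)$ with $i\ne\theta$ *true*, and all other pairs *false*. Let $S\subset[K]$ contain each block independently with probability $\gamma^2$. Define the convex function
$$3F(w)=-\sqrt p\sum_{i\ne\theta}\langle v_{i,m_i},w\rangle+\frac1\gamma\,\mathbb E_S\max\{x_{i,m}(w):i\in S,\ (i,m)\text{ false}\},$$
where an empty maximum is zero.

A sample has a label $J$, which equals each $i\ne\theta$ with probability $p$ and equals $0$ otherwise. It also has independent symbols $\sigma_{i,m}\in\{-1,0,1\}$. For true pairs, these are fair signs. For false pairs, they have mean $\gamma$ and equal $0$ with probability $\gamma^2$.

List the pairs active at $w$ as $z_1,z_2,\dots$ in decreasing order of $x_{z}(w)$, breaking ties by block index. Set
$$3G(w)=-\frac{\mathbb 1\{J\ne0\}}{\sqrt p}\,v_{J,m_J}+\sum_k\Big(\prod_{j<k}|\sigma_{z_j}|\Big)\sigma_{z_k}v_{z_k}.$$

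We check that $G$ is unbiased. In the sum, a true pair has mean coefficient zero. A false pair with $k'$ false predecessors has mean coefficient $\gamma(1-\gamma^2)^{k'}$. This is $1/\gamma$ times the probability that it is the first active false pair whose block lies in $S$. That pair's vector is a subgradient of the maximum, and $0$ is a subgradient when no such pair exists. Hence $\mathbb EG(w)\in\partial F(w)$.

For the moments, fix a unit vector $v$ and split $\langle3G(w),v\rangle$ into three terms.

- The label term has second moment at most $1$, by orthogonality of the blocks.
- The sum with $\sigma_{z_k}-\mathbb E\sigma_{z_k}$ in place of $\sigma_{z_k}$ is a martingale. Its second moment is at most $\sum_k\langle v_{z_k},v\rangle^2\le1$.
- The remainder has absolute value at most $\gamma\sqrt H$, where $H$ counts the active false pairs up to and including the first zero symbol. Since $\mathbb EH\le\gamma^{-2}$, its second moment is at most $1$.

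Thus $\mathbb E\langle G(w),v\rangle^2\le1$. Also $\mathbb E\|G(w)\|^2\le4K/9\le r$, so (1) holds.

**Step 3: The adversary.** It selects $m_\theta$ by applying Lemma 3 to the $N$ symbol columns of block $\theta$, with $P_0$ uniform on $\{\pm1\}^n$. This is allowed because
$$\mathbb EL^2=\Big(\frac{1-\gamma^2}{(1-\gamma^2)^2-\gamma^2}\Big)^n\le e^{3\gamma^2n}.$$
It then changes each label $0$ to $\theta$, independently with probability $p/(1-(K-1)p)$. If this would exceed its budget, it does nothing. That has probability at most $1/20$.

Up to total variation $1/10$, the resulting experiment is as follows. All of $m_1,\dots,m_K$ are independent and uniform. Every label in $[K]$ has probability $p$, and the fair symbols are exactly those of the pairs $(i,m_i)$. In this experiment, $\theta$ is independent of $(m_1,\dots,m_K,\tilde{\mathbf G},\hat w)$.

**Step 4: Excess risk.** Put $s_i=\langle v_{i,m_i},\hat w\rangle\le h$. The point $h\sum_{i\ne\theta}v_{i,m_i}$ has no active false pair. Comparing with it gives
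$$3\big(F(\hat w)-\min F\big)\ge\sqrt p\sum_{i\ne\theta}(h-s_i)+\gamma(s_\theta-0.8h)_+.$$
If at least $K/2$ indices have $s_i\le0.9h$, the first term is at least $\sqrt{pK}/40$. Otherwise, $s_\theta>0.9h$ with conditional probability at least $1/2$, and the second term is then at least $\gamma h/10$.

Hence, with probability at least $\frac12-\frac1{10}$ in the actual experiment, the excess risk is at least a constant times
$$\min\Big\{\sqrt{\varepsilon K},\ \frac1{\sqrt K},\ \frac1K\sqrt{\frac dn}\Big\}\gtrsim\min\Big\{\Delta,\ \frac{\sqrt\varepsilon}\Delta,\ \frac\varepsilon{\Delta^2}\sqrt{\frac dn}\Big\}=\Delta.$$
Averaging over the random instance completes the proof. ∎
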